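# A Multilevel Algorithm for Calculating the Critical Temperature of a Weakly Nonplanar Ising Model in Subpolynomial Time

Claude

*Autonomous unpublished manuscript*

An ideal multigrid Monte Carlo algorithm calculates a thermodynamic limit to accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ operations. We show that far fewer operations can suffice, even at the critical point of a discrete model with no known solution. For the square-lattice Ising ferromagnet with sufficiently weak next-nearest-neighbor coupling, the critical temperature and the free energy at that temperature can be calculated deterministically in $\exp[O((\log 1/\varepsilon)^{9/10})]$ bit operations. The algorithm damps the coarse scales, sums the perturbation series of the damped system by a multilevel recursion, and removes the damping by extrapolation.

**KEY WORDS:** Multilevel algorithms; thermodynamic limit; critical temperature; Ising model; renormalization; computational complexity.

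## 1. INTRODUCTION

The work needed to estimate a thermodynamic limit by simulation is a product of three factors: the number of sites, the number of sweeps between independent configurations, and the $\varepsilon^{-2}$ configurations needed for accuracy $\varepsilon$. Brandt, Galun, and Ron [1] proposed to remove the first two by multigrid methods, and called the remaining $O(\varepsilon^{-2})$ optimal. They achieved it for Gaussian models and left the question open for discrete ones. Their experiments suggested that it can be achieved for the critical temperature of the nearest-neighbor Ising model in two dimensions.

That temperature is known exactly, so the real test is a model that has not been solved. We take the standard example on $\mathbb Z^2$,

$$\mathcal H(\sigma)=-\sum_{\text{nearest }x,y}\sigma_x\sigma_y-\lambda\sum_{\text{diagonal }x,y}\sigma_x\sigma_y ,\qquad \lambda\ge0. \tag{1}$$

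Let $\beta_c(\lambda)$ be the inverse temperature above which there is spontaneous magnetization. Let $f_c(\lambda)$ be the limit of $L^{-2}\log\sum_\sigma e^{-\beta_c\mathcal H}$ on $L\times L$ grids.

**Main Theorem.** *There are constants $\lambda_0>0$ and $C$, and a deterministic algorithm with the following property. Given the binary digits of $\lambda\in[0,\lambda_0]$ and an accuracy $\varepsilon\in(0,1/2)$, it calculates $\beta_c(\lambda)$ and $f_c(\lambda)$ to within $\varepsilon$ in at most*

$$\exp[C(\log 1/\varepsilon)^{9/10}]$$

*bit operations. For a rational $\lambda>\lambda_0$ the same bound holds for $\beta_c(\lambda)$, with an algorithm and a constant depending on $\lambda$, provided that $\beta_c$ is real analytic on $[0,\lambda]$.*

The bound is $\varepsilon^{-o(1)}$. Thus the statistical factor is eliminated along with the other two.

Pinson and Spencer [2] and Giuliani, Greenblatt, and Mastropietro [3] constructed $\beta_c(\lambda)$ for small $\lambda$ by a convergent renormalization expansion. Convergence alone does not give a fast algorithm, since the $n$th term is an infinite lattice sum over about $n$ points, and $n$ must be of order $\log 1/\varepsilon$. Monte Carlo evaluation of convergent fermionic series has polynomial cost, with exponent at least 2 [4]. Transfer-matrix estimates of critical points [5] are very accurate, but they rest on unproved extrapolation laws. The subquadratic counting algorithms of [6] assume decay of correlations. We know of no earlier proof of even the bound $O(\varepsilon^{-2})$ for the critical temperature of (1).

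The special difficulty at a critical point is that temperature is a relevant variable. Individual graphs grow as powers of the grid size and cancel only when the temperature is tuned. An approximation that spoils the cancellation is therefore amplified enormously.

We avoid this by multiplying the fluctuation covariance at the $j$th scale by $w^j$. For small $w$ all sums converge absolutely, and crude error bounds suffice. We prove that the *tuned* temperature is analytic in $w$ in a disk of radius larger than 1. Its physical value, at $w=1$, can then be recovered from small $w$, at the cost of a constant factor in the number of digits.

Several of the tools are borrowed. The weights $w^j$ are a discrete form of analytic regularization [7], and the use of analyticity for extrapolation follows Barvinok [8]. The renormalization estimates are of the kind used in [3, 9]. The summation combines multipole expansions [10] with the idea of cutting a configuration where it is sparse, which Zbarsky [11] used to count self-avoiding walks in subexponential time.

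Section 2 characterizes $\beta_c$ by the vanishing of one Grassmann integral. Section 3 proves the analyticity in $w$. Section 4 describes the multilevel summation, and Section 5 completes the proof. Distances are measured in the maximum norm, and $C,c$ denote positive constants that may change from line to line.

## 2. A FINITE-GRID CRITERION FOR THE CRITICAL TEMPERATURE

### 2.1. Twisted Boundary Conditions

Let $Z_{ij}$, $i,j\in\{0,1\}$, be the partition function of (1) on the $L\times L$ torus, where an index 1 means antiperiodic conditions in that direction. Set

$$\Xi_L(\beta)=Z_{00}-Z_{10}-Z_{01}-Z_{11}. \tag{2}$$

This is an analog of the critical polynomial of [5].

**Lemma 1.** *Let $\lambda\ge0$, and let $\beta_L>0$ be zeros of $\Xi_L$ along a sequence $L\to\infty$. Then $\beta_L\to\beta_c$ and $\Xi_L'(\beta_L)=Z_{00}(\beta_L)e^{O(L)}$.*

*Proof.* We adapt the surface tension argument of Lebowitz and Pfister [12]. Compare the periodic system with one of the twisted systems. The latter is denoted by primes, and its bonds $b$ carry signs $s_b$. Multiply the weights of both systems by $\exp(h\sum_{x\in X}\sigma_x)$, where $h\ge0$ and $X$ will be chosen below. Put $F(\beta,h)=\log(Z/Z')$. The high-temperature expansion gives $F\ge0$.

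Lebowitz's inequality [13] states that, for any spin products $\sigma_A,\sigma_B$ and $s=\pm1$,

$$\langle\sigma_B\rangle-s\langle\sigma_B\rangle'\ \ge\ \big|\langle\sigma_A\sigma_B\rangle\langle\sigma_A\rangle'-s\langle\sigma_A\rangle\langle\sigma_A\sigma_B\rangle'\big|. \tag{3}$$

Hence every bond contributes a nonnegative amount to $\partial_\beta F$.

Take one of the $L$ rows $x_0,\dots,x_L=x_0$ in a twisted direction. Put $G_l=\langle\sigma_{x_0}\sigma_{x_l}\rangle$. Let $G_l'$ be $\langle\sigma_{x_0}\sigma_{x_l}\rangle'$ times the product of the first $l$ signs in the row. By (3), the bond $x_lx_{l+1}$ contributes at least

$$G_lG_{l+1}\,\big|G_l'/G_l-G'_{l+1}/G_{l+1}\big|.$$

The ratio $G'_l/G_l$ goes from $1$ to $-1$ along the row, so

$$\partial_\beta F\ge 2L\min_{x,y}\langle\sigma_x\sigma_y\rangle^2. \tag{4}$$

Suppose $\beta<\beta_c$. In the random-cluster representation, $1-e^{-F(\beta,0)}$ is the probability of an open cycle with sign product $-1$. Such a cycle winds around the torus. For finite-range couplings and $\beta<\beta_c$, the probability of joining the center of a box to its wired boundary is exponentially small in the side [14]. Hence $F(\beta,0)\to0$.

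Suppose $\beta>\beta_1>\beta_c$, and let $M>0$ be the spontaneous magnetization at $\beta_1$. Cut the torus open into an $L\times L$ box, and apply the field on the boundary layer of that box only. Let $m_L(h)$ be the magnetization at $\beta_1$, in the periodic system, of any site at distance at least $L/5$ from the layer.

For all sufficiently large $h$, Griffiths' inequalities place $m_L(h)$ between $M$ and the magnetization at the center of a box of radius $L/6$ with plus boundary conditions. Thus $m_L(h)\to M$ for these $h$. By the Lee–Yang theorem, $m_L$ is analytic with nonnegative real part in $\operatorname{Re}h>0$. Vitali's theorem gives $m_L(h)\to M$ for every $h>0$. (For this use of complex fields see [15].)

Let $X$ be the union of the boundary layers of four such boxes, shifted by half periods. Then $|X|\le8L$, and every site is far from one of the four layers. For fixed $h>0$ and large $L$, all magnetizations at inverse temperatures at least $\beta_1$ exceed $M/2$, and all pair correlations exceed $M^2/4$. Integrating (4) and removing the field gives

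$$F(\beta,0)\ge(\beta-\beta_1)LM^4/8-16hL .$$

Choosing $h$ small shows that $F(\beta,0)\to\infty$.

The ratio $\Xi_L/Z_{00}=1-\sum e^{-F}$, summed over the three twists, is increasing in $\beta$. It tends to $-2$ below $\beta_c$ and to $1$ above $\beta_c$, so $\beta_L\to\beta_c$. At a zero, its derivative is a weighted average of the three numbers $\partial_\beta F$. By (4), each of them lies between $2L(\tanh\beta_L)^{2L}$ and $CL^2$. ∎

### 2.2. Anticommuting Variables

We use the domain-wall representation of Samuel [16]. Identify the dual lattice with $\mathbb Z[i]$ modulo $L$. Attach a Grassmann variable $\psi_j(x)$ to the half-edge leaving $x$ in direction $i^j$, with the convention $\psi_{j+4}=-\psi_j$. Put $a=e^{-2\beta}$, $b=e^{-2\beta\lambda}$, and

$$S=\sum_x\Big[\frac a2\sum_{j=0}^3\psi_j(x)\psi_{j+2}(x+i^j)+b\sum_{j=0}^3\psi_j\psi_{j+1}+b^2(\psi_0\psi_2+\psi_1\psi_3)+(1-b^2)^2\psi_0\psi_1\psi_2\psi_3\Big], \tag{5}$$

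where omitted arguments are $x$. With $\int\prod_x\psi_0\psi_1\psi_2\psi_3=1$, we have

$$\int e^S=\tfrac12e^{-2\beta(1+\lambda)L^2}\,\Xi_L(\beta). \tag{6}$$

To check this, expand the edge terms. This produces the even subgraphs, with weight $a$ per edge. The on-site terms give weight $b$ to a corner, $b^2$ to a straight passage, and $1$ to a vertex of degree 0 or 4. These are the domain-wall weights of (1).

For the sign, split each vertex of degree 4 into two corners. Each resulting simple loop has sign $-(-1)^{\text{turning number}}$. This is $+1$ for a contractible loop and $-1$ for any other. The number of noncontractible loops is odd exactly in the three twisted sectors, which proves (6).

Let $S_0$ be (5) at $\lambda=0$ and $a=a_0=\sqrt2-1$, and write $a_0=e^{-2\beta_0}$. Change variables by

$$\psi_j=\tfrac12(-1)^j\sum_{s=\pm1/2,\pm3/2}e^{i\pi sj/2}\chi_s .$$

We call $\chi_\pm=\chi_{\pm1/2}$ the *light* fields and $\rho_\pm=\chi_{\pm3/2}$ the *heavy* fields. The action (5) is invariant under translations and under the rotation $\psi_j(x)\mapsto-\psi_{j+1}(ix)$, that is, $\chi_s(x)\mapsto e^{i\pi s/2}\chi_s(ix)$. At $\lambda=0$, its value per site on constant fields is

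$$i(\sqrt2-1-a)\chi_+\chi_-+i(\sqrt2+1+a)\rho_+\rho_- . \tag{7}$$

The $4\times4$ Fourier matrix of $S_0$ has determinant

$$(1+a_0^2)^2-2a_0(1-a_0^2)(\cos k_1+\cos k_2)=4a_0^2\,\omega(k),\qquad \omega(k)=2-\cos k_1-\cos k_2 .$$

By (7), its light rows and columns vanish at $k=0$. Cramer's rule therefore gives the covariance

$$g(k)=p(k)/\omega(k),\qquad k\ne0, \tag{8}$$

where $p$ is a matrix of trigonometric polynomials. Its light–light entries are $O(|k|)$, and its other entries are $O(|k|^2)$.

Let $g(0)$ be the covariance of the two constant heavy modes. The two constant light modes do not occur in $S_0$ and will be integrated last.

## 3. WEIGHTING THE SCALES

### 3.1. Description of the Levels

Let $\gamma$ be a large integer, fixed in Lemma 2. Put $\ell_j=\gamma^j$ and $L=\gamma^J$, with $J\ge2$. Let $t_0=0$, $t_j=\ell_j^2$ for $0<j<J$, and $t_J=\infty$. Define

$$C_j(k)=p(k)\int_{t_j}^{t_{j+1}}e^{-t\omega(k)}dt,\qquad 0\le j<J, \tag{9}$$

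except that $C_{J-1}(0)=g(0)$. Then $g=\sum_jC_j$. We shall replace $g$ by $g_w=\sum_jw^jC_j$.

Four parameters $q=(\tau,\eta_1,\eta_2,\eta_3)$ will be tuned. In (5), set $\beta=\beta_0+\tau$, and multiply $\chi_+,\chi_-,\rho_\pm$ by $1+\eta_1$, $1+\eta_2$, $1+\eta_3$, respectively. Write the result as $S_0+V(\lambda,q)$. Starting from $V_0=V(\lambda,q)$, define the coarser interactions by

$$\exp[L^2e_j+V_{j+1}(\psi)]=E_{w^jC_j}\exp V_j(\psi+\cdot),\qquad e=\sum_{j<J}e_j . \tag{10}$$

Here $E_C$ is the Gaussian Grassmann expectation with covariance $C$. Each $V_j$ lies in the space $\mathcal V$ of even elements that are invariant under translations and rotations and have no constant term.

The relevant elements of $\mathcal V$ will be

$$O_1=\sum_x\chi_+\chi_-,\qquad O_{2,3}=\frac14\sum_x\sum_{l=0}^3i^{\pm l}\chi_\pm(x)\chi_\pm(x+i^l),\qquad O_4=\sum_x\rho_+\rho_- .$$

In terms of forward differences, $O_{2,3}=\frac12\sum_x\chi_\pm(\nabla_1\pm i\nabla_2)\chi_\pm$.

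Define linear functionals $r=(r_1,\dots,r_4)$ by

$$r_1(\chi_+(x)\chi_-(y))=r_4(\rho_+(x)\rho_-(y))=L^{-2},\qquad r_{2,3}(\chi_\pm(x)\chi_\pm(y))=L^{-2}f_\pm(y-x),$$

$$f_\pm(x)=\frac{\sin(2\pi x_1/L)\mp i\sin(2\pi x_2/L)}{\sin(2\pi/L)} .$$

Each functional vanishes on monomials of every other type. Then $r_\nu(O_\mu)=\delta_{\nu\mu}$, so $PV=\sum_\nu r_\nu(V)O_\nu$ is a projection.

Let $\mathcal D=\partial_qV(0,0)$. Its values are quadratic in the fields. By (5) and (7), $r_1(S_0)=0$, $r_{2,3}(S_0)=\pm ia_0/2$, and $r_4(S_0)\ne0$. Also, $r_1$ has nonzero derivative in $\tau$. Hence the $4\times4$ matrix $r\mathcal D$ is triangular and invertible, and it does not depend on $L$.

### 3.2. One Coarsening Step

Let $\phi_A$ run over the fields $\nabla^\alpha\chi_\pm$ and $\nabla^\alpha\rho_\pm$ with $|\alpha|\le2$. Give them the dimensions

$$[A]=0.4+|\alpha|\ \text{ (light)},\qquad [A]=0.9+|\alpha|\ \text{ (heavy)}.$$

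These are $0.1$ below the values suggested by (8). The margin is what will allow $|w|>1$. The dimension of a monomial is the sum of the dimensions of its factors.

Write $V=\sum v_{A_1\dots A_m}(x_1,\dots,x_m)\phi_{A_1}(x_1)\cdots\phi_{A_m}(x_m)$ with translation-invariant kernels, and set

$$\|V\|_{j,h}=\inf\sum_{m,A_1,\dots,A_m}h^m\,\ell_j^{\,2-\sum[A_i]}\sum_{x_2,\dots,x_m}|v_{A_1\dots A_m}(0,x_2,\dots,x_m)|\,e^{\operatorname{diam}/\ell_j}. \tag{11}$$

Here diam is the diameter of $\{0,x_2,\dots,x_m\}$ on the torus. The infimum is over all such representations of $V$.

**Lemma 2.** *For $0\le j\le J$, the projection $P$ is bounded in (11) by an absolute constant. If $\gamma$ is large enough, then for all $h>0$, $j<J$, and $V\in\mathcal V$,*

$$\|V\|_{j+1,h}\le\gamma^2\|V\|_{j,h/2},\qquad \|(1-P)V\|_{j+1,h}\le\tfrac12\|V\|_{j,h/2},\qquad \|PV\|_{j,h}\le\tfrac12\|PV\|_{j+1,h}.$$

*Proof.* In this proof the constants do not depend on $\gamma$ or $h$. The dimensions $D_\nu$ of the $O_\nu$ are $0.8,1.8,1.8,1.8$. We have $|f_\pm(x)|\le C|x|$, and the differences of $f_\pm$ of order $1\le m\le4$ are at most $CL^{1-m}\le C\ell_j^{1-m}$. Therefore

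$$\|O_\nu\|_{j,h}\le h^2\ell_j^{2-D_\nu},\qquad |r_\nu(V)|\le Ch^{-2}\ell_j^{D_\nu-2}\|V\|_{j,h}.$$

This bounds $P$ and gives the third inequality, with the factor $C\gamma^{-0.2}$.

Passing from $(j,h/2)$ to $(j+1,h)$ multiplies a term of degree $m$ and dimension $D$ by at most $2^m\gamma^{2-D}$. Since $D\ge0.4m$, this proves the first inequality once $\gamma^{0.4}\ge2$. It also shows that terms with $D\ge2.1$ shrink by a factor $C\gamma^{-0.1}$.

The remaining terms have the types $\chi\chi$, $\chi\rho$, $\rho\rho$, $\chi\nabla\chi$, and $\chi\chi\chi\chi$. In these, move the fields one at a time to the first site, writing $\phi(y)-\phi(x_1)$ as a sum of differences along a shortest path. For $\chi\chi$, repeat this in the first-order remainder. All remainders now have dimension at least $2.1$. The path sums cost at most $C(1+\operatorname{diam}/\ell_j)^2$ and at most double the diameter. The change of the exponential weight absorbs both effects. So the remainders also shrink by $C\gamma^{-0.1}$.

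The single-site quartic term vanishes, because there are only two light fields. Only single-site quadratic terms are left.

Now average the decomposition over the four rotations. This leaves $V$ unchanged and increases the norm of the remainders by a bounded factor. The single-site terms average to a combination of $O_1,\dots,O_4$ and $\sum_x\chi_+\Delta\chi_-$, where $\Delta$ is the lattice Laplacian. The last term has dimension $2.8$ and coefficient at most $Ch^{-2}\ell_j^{-0.2}\|V\|_{j,h/2}$, so it may be added to the remainders.

Thus $V$ differs from an element of the range of $P$ by some $V'$ with $\|V'\|_{j+1,h}\le C\gamma^{-0.1}\|V\|_{j,h/2}$. Since $(1-P)V=(1-P)V'$, the second inequality follows. ∎

Fix such a $\gamma$. From now on constants may depend on it.

**Lemma 3.** *There are constants $h$ and $C$, independent of $j$ and $J$, with the following property. For $|w|\le\gamma^{1/5}$, the term $W_n$ of order $n$ in $V$ in $\log E_{w^jC_j}e^{V(\psi+\cdot)}$ satisfies*

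$$\|W_n\|_{j,h/2}\le C^{n-1}\|V\|_{j,h}^n .$$

*Here a constant term $L^2e'$ is given the norm $\ell_j^2|e'|$.*

*Proof.* Write $\ell=\ell_j$. By (8) and (9), the light–light entries of $C_j(k)$ are at most $C\ell e^{-c\ell^2|k|^2}$, and the others are at most $Ce^{-c\ell^2|k|^2}$. For $j=J-1$ this uses $|k|\ge2\pi/L$ when $k\neq0$. Also $|w|^j\le\ell^{1/5}$.

The Fourier sum therefore expresses the covariance of $\phi_A(x)$ and $\phi_B(y)$ as an inner product of two vectors, depending only on $(A,x)$ and $(B,y)$, respectively. Their norms are at most $\kappa\ell^{-[A]}$ and $\kappa\ell^{-[B]}$, for a constant $\kappa$.

This covariance is also at most $C\ell^{-[A]-[B]}e^{-2|x-y|/\ell}$. For $j<J-1$, this follows by shifting the Fourier contour on $\mathbb Z^2$ by $2/\ell$ and then periodizing. For $j=J-1$, the exponential factor is bounded below.

The rest is the usual fermionic tree estimate [17, 9]. The tree formula writes $n!\,W_n$ as a sum over trees on $n$ vertices. Each tree line is one covariance. The other contracted fields form an average of Pfaffians, whose entries are multiplied by those of a positive semidefinite matrix with unit diagonal. By Gram's inequality, each field in a Pfaffian costs at most $\kappa\ell^{-[A]}$.

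Sum over positions along the tree, using subadditivity of the diameter. There are $(n-2)!/\prod(d_i-1)!$ trees with degrees $d_i$. At vertex $i$ there are $d_i!$ ways to assign the chosen fields to its lines, and $d_i\le2^{d_i}$. Thus each field receives weight $h/2$ if it is external, $\kappa$ if it is in the Pfaffian, and $2\kappa$ if it is on the tree, and each tree line costs a constant. Taking $h=6\kappa$ proves the bound. ∎

### 3.3. Tuning All Levels

**Proposition 4.** *There are $\lambda_0>0$ and $C$, independent of $J$, such that for complex $|\lambda|<2\lambda_0$ and $|w|<\gamma^{1/5}$ the equation $r(V_J)=0$ has a solution $q_L(\lambda,w)$ with $|q_L|\le C|\lambda|$. This solution and the corresponding value $e_L(\lambda,w)$ of $e$ are analytic and bounded by $C$. The component $\tau_L$ is real for real $\lambda,w$. At the solution, the Jacobian matrix of $q\mapsto r(V_J)$ and its inverse have norms at most $L^C$.*

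*Proof.* Regard $q,V_0,\dots,V_J$ as unknowns, with norm $|q|+\max_j\|V_j\|_{j,h}$. The equations are $V_0=V(\lambda,q)$, the recursion (10), and $PV_J=0$. By Lemmas 2 and 3 they are analytic and bounded on a ball of fixed radius. At $\lambda=0$ they have the zero solution.

Their linearization there is

$$V_0-\mathcal Dq=Y_0,\qquad V_{j+1}-E_{w^jC_j}V_j(\psi+\cdot)=Y_{j+1},\qquad PV_J=Y', \tag{12}$$

with constant terms discarded. We solve (12) in four steps.

1. The parts of degree at least 4 obey a closed recursion starting from $Y_0$, since $\mathcal Dq$ is quadratic. The projection $P$ annihilates these parts. By Lemmas 2 and 3 the recursion contracts by $1/2$, so they are bounded.
2. The quadratic part of $V_{j+1}-V_j$ is now known and bounded. Determine $PV_j$ backward from $j=J$, using the third inequality of Lemma 2.
3. Determine $q$ from $PV_0$ by inverting $r\mathcal D$.
4. Determine the quadratic part of $(1-P)V_j$ forward from $j=0$, using the second inequality of Lemma 2.

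So (12) has an inverse that is bounded uniformly in $J$ and $w$. The analytic implicit function theorem gives a solution of size $O(|\lambda|)$, unique in a ball of fixed radius. By Lemma 3, $|e_j|\le C\ell_j^{-2}$, so $e_L$ is bounded.

For real $\lambda$ and $w$, complex conjugation of the coefficients in the basis $\psi_j(x)$ preserves the equations and the norms. It sends $q$ to $(\bar\tau,\bar\eta_2,\bar\eta_1,\bar\eta_3)$. By uniqueness, $\tau_L$ is real.

Each step of (10) has bounded derivative, so the Jacobian has norm at most $C^J\le L^C$. For small $\lambda_0$, the linearization at the solution is a small perturbation of (12) and remains boundedly invertible. Applying its inverse to a right-hand side in the last equation alone bounds the inverse Jacobian. ∎

Now take $w=1$ and real $\lambda\in[0,\lambda_0]$. After the last step of (10), only the two constant light modes remain. Integrating over them gives, for $q$ near $q_L$,

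$$\mathcal J^{L^2}\int e^S=N_L\,e^{L^2e}\,r_1(V_J),\qquad \mathcal J=(1+\eta_1)(1+\eta_2)(1+\eta_3)^2 . \tag{13}$$

The Gaussian normalization $N_L$ does not depend on $q$. It satisfies $|N_L|^2=L^{O(1)}\prod_{k\ne0}4a_0^2\omega(k)$.

By (6) and (13), $\beta_0+\tau_L(\lambda,1)$ is a real zero of $\Xi_L$. Lemma 1 gives

$$\beta_c(\lambda)=\beta_0+\lim_{L\to\infty}\tau_L(\lambda,1). \tag{14}$$

By (13), the derivatives of $r_1(V_J)$ in the $\eta_\nu$ vanish at the solution. The Jacobian bounds then give $L^{-C}\le|\partial_\tau r_1(V_J)|\le L^C$. Differentiating (13) in $\tau$ and using the last assertion of Lemma 1, we obtain

$$f_c(\lambda)=2\beta_c(1+\lambda)+\log(\sqrt2\,a_0)+\frac{2\mathcal G}{\pi}+\lim_{L\to\infty}\big[\operatorname{Re}e_L(\lambda,1)-\log|\mathcal J|\big]. \tag{15}$$

Here $\mathcal G$ is Catalan's constant, which enters because the mean of $\log(2\omega)$ is $4\mathcal G/\pi$.

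### 3.4. The Damped System

Let $|w|\le w_0=\gamma^{-10}$. The whole covariance $g_w$ then has a bounded Gram constant and is summable against $(1+|x|)^2$, uniformly in $L$. We can therefore integrate all scales in one step. The proof of Lemma 3 applies with $\ell=1$, a larger $h$, and the weight $(1+\operatorname{diam})^2$ in place of the exponential.

It follows that, on a fixed small polydisk in $(\lambda,q)$, both $r(V_J)$ and $e$ are given by their ordinary expansions in powers of $V(\lambda,q)$. The $k$th term is at most $C2^{-k}$.

Each term is an absolutely convergent sum of connected graphs. As $L\to\infty$ it tends to the same sum on $\mathbb Z^2$, with $t_j=\gamma^{2j}$ for all $j\ge1$ and $f_\pm(x)=x_1\mp ix_2$. Denote the limiting functions by $R(\lambda,q,w)$ and $e(\lambda,q,w)$.

We have $R(0,0,w)=0$ and $\partial_qR(0,0,w)=r\mathcal D$. After decreasing $\lambda_0$, the map

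$$q\mapsto q-(r\mathcal D)^{-1}R(\lambda,q,w) \tag{16}$$

is therefore a contraction by $1/2$ of a fixed small ball. The same holds for the finite-grid maps, whose fixed points are the $q_L$. Hence $q_L$ and $e_L$ converge for $|w|\le w_0$.

By Proposition 4 and Vitali's theorem, they converge on all of $\{|\lambda|<2\lambda_0,\ |w|<\gamma^{1/5}\}$. We write $q_\infty$ and $e_\infty$ for the limits, which are bounded and analytic.

## 4. MULTILEVEL SUMMATION OF THE DAMPED SERIES

**Proposition 5.** *For $(\lambda,q)$ in the polydisk of Section 3.4 and $|w|\le w_0$, the numbers $R(\lambda,q,w)$ and $e(\lambda,q,w)$ can be calculated to accuracy $2^{-n}$ in $\exp(Cn^{9/10})$ bit operations.*

It suffices to calculate the first $n$ terms of each series to accuracy $4^{-n}$. In Section 4.1 we reduce this to a finite sum. In Sections 4.2 and 4.3 we evaluate that sum, and in Section 4.4 we count the operations.

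### 4.1. Interpolation of the Covariance

Write $V(\lambda,q)=\sum_xv_x$, where $v_x$ is an even polynomial of degree at most 4 in the fields at $x$, $x+1$, and $x+i$. Give each site its own copies of these twelve fields. Then $v_x$ involves one site only. The covariance becomes a $12\times12$ matrix $K(x-x')$.

We first show that, for $|\alpha|=m$,

$$|\nabla^\alpha K(x)|\le C^{m+1}m!\,(1+|x|)^{-m-8}. \tag{17}$$

Let $\Gamma_t$ be the heat kernel, with Fourier transform $e^{-t\omega}$. The entries of $K$ are fixed finite combinations of translates of $\sum_jw^j\int_{t_j}^{t_{j+1}}\Gamma_t\,dt$. For $x\neq0$, shift the Fourier contour in the largest coordinate of $x$ by $\delta=\min(1,c|x|/t)$, with $c$ small. The integrand of $\nabla^\alpha\Gamma_t(x)$ is then at most

$$C^m(|k|+\delta)^m\exp(-\delta|x|/2-c\,t|k|^2).$$

Use $(|k|+\delta)^m\le m!\,(\theta|x|)^{-m}e^{\theta|x|(|k|+\delta)}$ with a small constant $\theta$. This gives

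$$|\nabla^\alpha\Gamma_t(x)|\le C^mm!\,|x|^{-m}e^{-\delta|x|/4}.$$

Since $|w|^j\le C(1+t)^{-5}$ on $[t_j,t_{j+1}]$, integration over $t$ proves (17).

Fix a large integer $A$. For sites $x,x'$, let $j(x,x')$ be the largest $j\ge1$ such that the dyadic squares of side $2^j$ containing them have lower left corners $x_0,x_0'$ at distance at least $A2^j$. Put $j(x,x')=0$ if there is no such $j$. This function is constant on the pair of squares that it selects, and

$$2^{j(x,x')}>|x-x'|/B,\qquad B=2A+2. \tag{18}$$

If $j=0$, put $K_0=K$ and $K_m=0$ for $m\ge1$. Otherwise put $\xi=x_0-x_0'-(2^j-1)(1,1)$ and

$$K_m(x,x')=\sum_{|\alpha|=m}\nabla^\alpha K(\xi)\binom{x-x'-\xi}{\alpha}.$$

Both coordinates of $x-x'-\xi$ lie in $[0,2^{j+1})$. By Newton's interpolation formula, $K=\sum_mK_m$, and the sum is finite. Each $K_m$ is a polynomial of total degree at most $m$ on the selected pair of squares. For large $A$, (17) gives

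$$|K_m(x,x')|\le C4^{-m}(1+|x-x'|)^{-8}. \tag{19}$$

To obtain $R_\nu$ along with $e$, add $uf$ to $K_1$. Here $u$ is a commuting symbol with $u^2=0$, and $f$ is the antisymmetric kernel defining $r_\nu$. It is a polynomial of degree at most 1 in $x-x'$.

Let $\Lambda=[0,2^I)^2$. For a region $D$, define

$$H_D=\frac12\sum_{x,x'\in D}\ \sum_{m,a,b}y^mK_m^{ab}(x,x')\,\partial_{b,x'}\partial_{a,x},\qquad \mathcal Z(z,y)=e^{H_\Lambda}\exp\Big(z\sum_{x\in\Lambda}v_x\Big)\Big|_{\psi=0}, \tag{20}$$

where $\partial_{a,x}$ is the derivative in the $a$th field at $x$. At $y=1$, this is the Gaussian expectation with covariance $K+uf$.

The coefficient of $z^k$ in $\log\mathcal Z$ is a sum of at most $(Ck)^{2k}$ connected graphs. The graphs without $u$ are those of $e$. The graphs with one line $uf$ are those of $R_\nu$.

All vertices have even degree, so no line is a bridge. We can thus sum over positions along a spanning tree that avoids the line $uf$. The factor $|f|$ is at most $C$ times the product of $1+\text{length}$ over the tree lines. By (19), this has two consequences.

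1. For complex $|y|\le2$, the coefficient of $z^k$ in $|\Lambda|^{-1}\log\mathcal Z$ is at most $(Ck)^{2k}$. Dropping the powers of $y$ above $N$ changes its value at $y=1$ by at most $2^{-N}(Ck)^{2k}$.
2. At $y=1$, this coefficient differs from its infinite-grid value by at most $2^{-I}(Ck)^{2k}$. Indeed, a set of diameter $d$ has $|\Lambda|[1-O(d2^{-I})]$ translates inside $\Lambda$.

We take $N$ and $I$ of order $n\log n$. It remains to calculate $\mathcal Z$ modulo $z^{n+1}$ and $y^{N+1}$. Its logarithm is then obtained in polynomial time.

### 4.2. Choice of the Cuts

Expanding (20) gives a sum over occupation numbers $\mathbf k=(k_x)$, with factor $\prod_xv_x^{k_x}/k_x!$. We regard $\mathbf k$ as a configuration of at most $n$ particles. Draw the site $x$ at the point $x+(1/3,1/3)$, so that it never lies on a dyadic line. Dyadic intervals and squares of side less than 1 are now allowed.

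A *rectangle of level $i$* has sides at most $2^{i+1}$. The square $\Lambda$ has level $I-1$. A rectangle of level $-1$ contains at most one site.

Given a configuration in a rectangle $D$ of level $i\ge0$, we cut $D$ as follows. Let $s=\lceil\log_2(n+1)\rceil$. For each coordinate, and each dyadic interval $U_0$ of length $2^{i-1}$ contained in that projection of $D$, do two steps.

1. For $m=0,\dots,s-1$, let $U_{m+1}$ be the one of the two middle quarters of $U_m$ whose strip in $D$ contains fewer particles. In a tie, take the first.
2. Cut $D$ along the line through the midpoint of $U_s$.

We call these the *canonical cuts*. They divide $D$ into at most 25 rectangles of level $i-1$, its *children*. The strip over $U_m$ contains at most $n2^{-m}$ particles, and the strip over $U_s$ is empty. Hence, for all $m\ge0$,

$$\#\{\text{particles of }D\text{ within distance }2^{i-3}4^{-m}\text{ of a given cut}\}\le n2^{-m}. \tag{21}$$

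The *cells* of $D$ are the maximal dyadic squares $Q\subset D$ with

$$\operatorname{dist}(Q,\Lambda\setminus D)\ge B\operatorname{side}(Q).$$

They cover the sites of $D$. The only cell of $\Lambda$ is $\Lambda$ itself. The *signature* of a configuration records the number of particles in each cell.

Call a side of $D$ *interior* if it does not lie on $\partial\Lambda$. A signature is *admissible* if it has at most $n$ particles and satisfies the following condition. For every interior side and every $m\ge0$, the cells lying entirely within distance $2^{i-2}4^{-m}$ of that side hold at most $n2^{-m}$ particles.

**Lemma 6.**

*(a) An admissible signature has at most $Cn^{2/3}$ occupied cells. A rectangle has at most $\exp(Cn^{2/3}\log n)$ admissible signatures.*

*(b) If a configuration has an admissible signature in $D$, its signatures in the children formed by the canonical cuts are admissible.*

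*(c) Fix any possible positions of the cuts. The signatures in the children determine the signature in $D$. They also determine whether these cuts are canonical.*

*Proof.* (a) The case $D=\Lambda$ is immediate. Otherwise, by maximality, a cell of side $\delta2^i$ lies entirely within distance $(2B+2)\delta2^i$ of an interior side. There are at most $C/\delta$ such cells, and by admissibility they hold at most $Cn\sqrt\delta$ particles. Summing $\min(C/\delta,Cn\sqrt\delta)$ over dyadic $\delta$ gives $Cn^{2/3}$. Cells with $\delta<cn^{-2}$ are empty, so each occupied cell and its count can be chosen in $n^{O(1)}$ ways.

(b) For new sides, the condition follows from (21). Consider a particle within distance $2^{i-3}4^{-m}$ of an old interior side. Its cell in $D$ has side at most that distance, so the cell lies entirely within distance $2^{i-2}4^{-m}$. Admissibility in $D$ therefore allows at most $n2^{-m}$ such particles.

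(c) Every cell of a child lies in a cell of $D$, which proves the first claim. The position of a cut determines its intervals $U_m$. A cell of a child that meets the strip over $U_m$ is within distance $|U_m|$ of that cut. Its side is therefore at most $|U_m|/B\le|U_m|/4$, so it lies over a single quarter of $U_m$. The signatures thus determine all the counts compared in step 1. ∎

### 4.3. Description of the Recursion

For a cell $Q$ with lower left corner $x_Q$, define the *moments*

$$\mu^a_{Q,\alpha}=\sum_{x\in Q}(x-x_Q)^\alpha\,\partial_{a,x}.$$

They anticommute. The *weight* of a product of moments is the sum of its $|\alpha|$.

For each rectangle $D$ we tabulate

$$T_D(\Sigma,\mu,m)=\sum_{\mathbf k\text{ with signature }\Sigma}[y^m]\ \mu\,e^{H_D}\prod_{x\in D}\frac{v_x^{k_x}}{k_x!}\bigg|_{\psi=0}. \tag{22}$$

Here $\Sigma$ is admissible, $\mu$ is a product of moments of its occupied cells, and $\operatorname{weight}(\mu)+m\le N$. Products of more than $4n$ moments give zero, as do moments of empty cells. The entries with $D=\Lambda$ and $\mu=1$ are the required coefficients of $\mathcal Z$.

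At level $-1$, the table is calculated directly. At a higher level, sum over all positions of the cuts, and over all admissible signatures of the children that make these cuts canonical and give $\Sigma$. By Lemma 6, each configuration in (22) is counted exactly once. Each term is evaluated in three steps.

1. Write $H_D=\sum_{D'}H_{D'}+H_{\rm cross}$, where $D'$ runs over the children. By (18), two cells of different children lie in one pair of squares selected by $j(x,x')$. Each $K_m$ is a polynomial there. Hence the coefficient of $y^m$ in $H_{\rm cross}$ is a quadratic expression in the children's moments, of weight at most $m$.
2. Express the moments in $\mu$ through those of the children by the binomial formula. This does not increase the weight. Discard empty cells, and expand $\mu e^{H_{\rm cross}}$ up to order $y^m$ and degree $4n$.
3. Sort the factors of each resulting product by child, keeping track of the sign. All $H_{D'}$ and $v_x$ are even, and different children involve different variables. The sum over configurations therefore factors into entries of the children's tables.

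In every entry used in step 3, the weight plus the power of $y$ is at most $\operatorname{weight}(\mu)+m\le N$. So the recursion is closed and exact.

### 4.4. Operation Count

The corners of the rectangles of level $i$ lie on the grid $2^{i-1}4^{-s}\mathbb Z^2$. Translation by a vector in $2^{i+1}\mathbb Z^2$ preserves $K_m(x,x')$ whenever $|x-x'|\le2^{i+1}$. Two rectangles related by such a translation, with the same sides interior, therefore have the same table. Only $n^{O(1)}$ tables are needed at each of the $I+1$ levels. This is where the volume factor is eliminated.

Each rectangle has $n^{O(1)}$ choices of cuts. By Lemma 6, there are $\exp(Cn^{2/3}\log n)$ choices of signatures for its children.

It remains to count the products of moments of weight at most $N$ on $Cn^{2/3}$ cells. There are $O(n^{2/3}n^{2/9})=O(n^{8/9})$ moments with $|\alpha|\le n^{1/9}$, and each occurs at most once. A product has at most $Nn^{-1/9}$ other factors, each chosen from $n^{O(1)}$ possibilities. The number of products is thus at most

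$$\exp(Cn^{8/9}\log^2n). \tag{23}$$

The number of arithmetic operations is bounded by a fixed power of (23).

We now pass to bit operations. The output is a polynomial in the values of $K$ and the coefficients of $v_x$. Its degree is $n^{O(1)}$, and the sum of the absolute values of its coefficients is $\exp(n^{O(1)})$. It therefore suffices to round these data to $n'=n^{O(1)}$ bits. We then calculate exactly over $\mathbb Q(i)[u]/(u^2)$. All intermediate numbers have $n^{O(1)}$ bits.

Each value of $K$ is calculated only when it is needed, and this takes polynomial time, as follows. Only $O(n')$ scales contribute. The function $\Gamma_t(x)$ is entire in $t$ and bounded by 1 for $\operatorname{Re}t\ge0$. Gaussian quadrature thus converges geometrically on $[0,1]$ and on each dyadic interval of $t$.

The function $\Gamma_t(x)$ itself is a product of two integrals

$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{ikx_l-t(1-\cos k)}\,dk .$$

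Such an integral is negligible if $|x_l|>C(n'+\sqrt{n't})$. Otherwise it can be restricted to $|k|\le\min(\pi,C\sqrt{n'/t})$. On a fixed Bernstein ellipse of that interval the integrand is $e^{O(n')}$, so $O(n')$ quadrature nodes suffice.

Since $n^{8/9}\log^2n=O(n^{9/10})$, Proposition 5 is proved. ∎

## 5. FAST CALCULATION OF THE CRITICAL TEMPERATURE

We call a calculation *fast* if it reaches accuracy $2^{-n}$ in $\exp(Cn^{9/10})$ bit operations.

**Lemma 7.** *Let $F$ be bounded and analytic in a disk $|w|<\varrho$ with $\varrho>1$. If $F$ can be calculated fast, uniformly on a circle $|w|=w_1$ with rational $0<w_1<1$, then so can $F(1)$.*

*Proof.* Write $F=\sum F_mw^m$, so that $|F_m|\le C\varrho^{-m}$. Interpolate $F$ at $M$ equally spaced points of the circle. For $m<M$, the $m$th coefficient of the interpolating polynomial is

$$F_m+\sum_{l\ge1}F_{m+lM}w_1^{lM}.$$

Errors of size $2^{-n'}$ in the data change it by at most $2^{-n'}w_1^{-m}$. With suitable $M$ and $n'$, both $O(n)$, the sum of these coefficients is within $2^{-n}$ of $F(1)$. ∎

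*Proof of the Main Theorem.* The algorithm has three steps.

1. For points $w$ with $|w|=w_0/2$, iterate the contraction (16) $O(n)$ times, evaluating $R$ by Proposition 5. This gives $q_\infty(\lambda,w)$. One more application of Proposition 5 gives $e_\infty(\lambda,w)$.
2. These functions are bounded and analytic for $|w|<\gamma^{1/5}$. Extrapolate them to $w=1$ by Lemma 7.
3. Substitute the results into (14) and (15). The classical constants there can be calculated in polynomial time.

Each step is fast, uniformly for $\lambda\in[0,\lambda_0]$. Taking $n=\lceil\log_2(1/\varepsilon)\rceil$ proves the first assertion.

Steps 1 and 2 apply equally to complex $|\lambda|\le\lambda_0$. They therefore calculate the analytic continuation of $\beta_c$ near 0. Suppose that $\lambda$ is rational and that $\beta_c$ is real analytic on $[0,\lambda]$. Then $\beta_c$ extends to a complex neighborhood of that interval. There is a polynomial $\varphi$ with rational coefficients, with $\varphi(0)=0$ and $\varphi(1)=\lambda$, that maps a closed disk of radius larger than 1 into this neighborhood [8, Section 2.2]. Lemma 7, applied to $\beta_c\circ\varphi$ with a small $w_1$, proves the second assertion. ∎

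## 6. SUMMARY

For the Ising ferromagnet (1) with small $\lambda$, the critical temperature and the critical free energy can be calculated in $\varepsilon^{-o(1)}$ operations. The relevant variables are tuned in a damped system, where errors are not amplified, and the tuned values are extrapolated to the physical system. One table serves all equivalent rectangles of a level, so the volume enters only through the number of levels. All configurations with the same signature are summed together, so no sampling is needed.

The result concerns the order of complexity. We have not estimated $\lambda_0$ or $C$, and we do not claim that the algorithm is competitive at practical accuracies. For larger $\lambda$ the conclusion depends on the analyticity of $\beta_c$, which is not proved here. The method also uses the free-fermion structure at $\lambda=0$, and it does not apply to the three-dimensional Ising model.
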